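# Derivative-free optimization with known smooth constraints: a $\sqrt{nd}$ evaluation bound and its near-optimality in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of an expensive function of $n$ variables, available only through exact values, subject to known smooth constraints whose linearizations leave at most $d$ degrees of freedom. The objective has an $L$-Lipschitz gradient on $\mathbb R^n$, and its value at a given nearly feasible point is within $\Delta$ of its infimum on $\mathbb R^n$. Only objective evaluations are counted, and they may be made at infeasible points. Let $Q=L\Delta/\varepsilon^2\ge1$. A deterministic two-phase method that knows $L$ finds an $\varepsilon$-KKT point with $O(\min\{\sqrt{nd}\,Q,\ dQ^{3/2}\})$ evaluations. The constant is absolute, however nonlinear the constraints are. When $4\le d\le n/2$, $Q$ is large, and $n^3\ge d(Q\log Q)^2$, we prove that no method, deterministic or randomized, improves this bound by more than a factor $O(\log Q)$. The lower bound holds even if the feasible set is the graph of a smooth map.

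**Key words.** derivative-free optimization, inexact restoration, evaluation complexity, lower bounds, tree codes

**AMS subject classifications.** 65K05, 65Y20, 90C56, 90C60

## 1. Introduction

We study the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $\Omega$ is closed and convex. Values of $f$ are expensive and its derivatives are unavailable. The constraints and their derivatives may be used freely.

Bueno, Friedlander, Martínez, and Sobral [2] introduced an inexact restoration (IR) method for this setting. They separated the two kinds of evaluations so that complicated constraints would not be paid for with values of $f$. Their theory is asymptotic, and their experiments showed that the separation is incomplete: if $\nabla h$ varies quickly, many values of $f$ are spent on poor linearizations. They also recalled that, locally, Brown–Brent methods evaluate a single black-box equation only twice per iteration, however many known equations accompany it. This leads to a basic question. How many objective evaluations does (1.1) require, and can this number be made to depend on the constraints only through the number $d$ of degrees of freedom?

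Let $L$ be the Lipschitz constant of $\nabla f$, let $\Delta$ bound $f(x^0)-\inf_{\mathbb R^n}f$, and put $Q=L\Delta/\varepsilon^2$. Without constraints, finite differences reach an $\varepsilon$-stationary point with $O(nQ)$ evaluations [8]. The same argument gives $O(dQ)$ for linear equality constraints. It gives $O(nQ)$ for arbitrary constraints if they are kept in the subproblems, as in the interpolation methods of [6, 19].

Methods on manifolds [11, 16] have bounds of order $d\varepsilon^{-2}$, but their constants involve the smoothness of $f$ along the manifold and deteriorate with its curvature. The complexity theory of IR [3] also involves constants of the constraints, and the model-based theory of [10] concerns convex sets. We know of no earlier bound that is uniform in $h$ and better than $O(nQ)$.

Known lower bounds include those for unconstrained problems with derivatives [5, 17] or function values [13, 18], and a recent one for first-order methods on known polytopes [20]. The unconstrained bounds, applied on a subspace of dimension $d$, cannot give more than the order $dQ$.

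We prove in Theorem 4.1 that

$$O\big(\min\{\sqrt{nd}\,Q,\ dQ^{3/2}\}\big) \tag{1.2}$$

evaluations suffice, with an absolute constant. The only requirements on $h$ are continuous differentiability and $\operatorname{rank}\nabla h\ge n-d$ at nearly feasible points. The method needs a nearly feasible initial point and the constant $L$, and it may evaluate $f$ outside the feasible set.

Our main result, Theorem 6.1, is that (1.2) is optimal up to a factor $O(\log Q)$, even for randomized methods. It holds when $4\le d\le n/2$, $Q$ exceeds an absolute constant, and $n^3\ge d(Q\log Q)^2$. The last condition is satisfied, for example, if $n\ge Q\log Q$. Within this range, and up to the logarithm, the answer to our question has two parts.

- If $n\le dQ$, the worst-case cost per unit of $Q$ is the geometric mean $\sqrt{nd}$ of the ambient and intrinsic dimensions. Nonlinear constraints cost a factor $\sqrt{n/d}$ more than linear ones, and never more than that.
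- If $n\ge dQ$, the cost depends on the constraints only through $d$, but its order in the accuracy is $\varepsilon^{-3}$ instead of $\varepsilon^{-2}$.

The upper bound uses the fact that $\nabla f$ varies slowly even when the tangent spaces do not. We keep an estimate of the whole gradient and correct it only in the directions in which it fails. The correction is Broyden's update [1], and its analysis resembles the tracking bounds of Herbster and Warmuth [9]. Occasional restarts are balanced against cheap iterations, as is done for Hessians in [7].

The lower bound follows the general plan of hiding a descending path in consecutive stages [5, 17]. The difficulty is that the feasible set is known and has low dimension. Each stage must hide many more than $d$ numbers without creating a single additional KKT point. We achieve this by turning Schulman's tree codes [15] into smooth constraints. Gaussian perturbations then limit what one exact value can reveal, as in lower bounds for adaptive sensing [14].

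Section 2 fixes the setting. The algorithm is described in section 3 and analyzed in section 4. Section 5 constructs the difficult problems, and section 6 proves the lower bound. Section 7 lists what remains open.

*Notation.* Norms are Euclidean, $P_S$ is the projection on $S$, and $N_\Omega(x)$ is the normal cone of $\Omega$ at $x$. Logarithms are natural. The constants in $O(\cdot)$, and the positive constants denoted by $c$ or $C$, are absolute. For a word $a=(a_1,\dots,a_j)$ we write $|a|=j$ and $a|i=(a_1,\dots,a_i)$.

## 2. Preliminary background

For $x\in\Omega$ and $g\in\mathbb R^n$ define

$$S(x)=\{s\mid \nabla h(x)^Ts=0\},\qquad \operatorname{res}(x,g)=\operatorname{dist}\big(-g,\ \operatorname{range}\nabla h(x)+N_\Omega(x)\big).$$

Since the range of $\nabla h(x)$ is $S(x)^\perp$, we have

$$|\operatorname{res}(x,g)-\operatorname{res}(x,g')|\le\|P_{S(x)}(g-g')\|. \tag{2.1}$$

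Given $\varepsilon,\delta>0$, we call $x\in\Omega$ an *$(\varepsilon,\delta)$-KKT point* if

$$\|h(x)\|\le\delta\quad\text{and}\quad\operatorname{res}(x,\nabla f(x))\le\varepsilon .$$

By the nonexpansiveness of projections, such a point also passes the approximate gradient projection test of [12], used in [2], with tolerance $\varepsilon$. If $\Omega=\mathbb R^n$, then $\operatorname{res}(x,g)=\|P_{S(x)}g\|$.

*Assumption A1.* The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x^0)-\inf_{\mathbb R^n}f\le\Delta$.

*Assumption A2.* The map $h$ is continuously differentiable, $x^0\in\Omega$, and $\|h(x^0)\|\le\delta/2$. Moreover, $\dim S(x)\le d$ for all $x\in\Omega$ with $\|h(x)\|\le\delta$, where $1\le d\le n$.

Finding such an $x^0$ is a restoration problem that does not involve $f$. We set

$$Q=\frac{L\Delta}{\varepsilon^2},\qquad \kappa=\min\{\sqrt{n/d},\sqrt Q\},$$

so that the quantity in (1.2) is $d\kappa Q$.

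Given a subspace $S$ with orthonormal basis $\{b_i\}$, let

$$\widetilde\nabla_Sf(y)=\sum_i\frac{f(y+tb_i)-f(y)}{t}\,b_i,\qquad t=\frac{\varepsilon}{8L\sqrt n}.$$

This costs $\dim S$ evaluations besides $f(y)$. By Assumption A1,

$$\|\widetilde\nabla_Sf(y)-P_S\nabla f(y)\|\le\varepsilon/16. \tag{2.2}$$

In the lower bound, a *method* is any measurable, possibly randomized, rule that chooses points of $\mathbb R^n$ one at a time, receives the exact values of $f$ there, and finally returns a point. It knows $h$, $\Omega$, $x^0$, and all the parameters.

## 3. Two-phase algorithm

As in IR, each iteration has a phase that involves only the constraints and a phase that evaluates $f$. The current point is $x$, and $g$ estimates $\nabla f(x)$. Iterations are grouped in epochs, indexed by $j$.

**Algorithm 1.** Let $\bar\jmath=\lceil2\sqrt{n/d}\,\rceil$. Set $x\leftarrow x^0$, $g\leftarrow0$, $j\leftarrow1$, and evaluate $f(x)$. Iteration $k=0,1,\dots$ proceeds as follows.

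**Step 1.** *Constraint phase.* Compute $y=x+s\in\Omega$ such that

$$\|h(y)\|\le\|h(x)\|+\delta_k,\qquad \delta_k=\frac{\delta}{2(k+1)(k+2)}, \tag{3.1}$$

$$g^Ts+2L\|s\|^2\le0,\qquad \operatorname{res}(y,g+4Ls)\le\varepsilon/8. \tag{3.2}$$

**Step 2.** *Objective phase.* Evaluate $f(y)$.

**Step 2.1.** *Long step:* $\|s\|\ge\varepsilon/(16L)$. If $f(y)\le f(x)-\frac L2\|s\|^2$, accept the step: set $x\leftarrow y$ and begin the next iteration. Otherwise, put

$$q=\frac{f(y)-f(x)-g^Ts}{\|s\|^2}\,s$$

and go to Step 3.

**Step 2.2.** *Short step:* $\|s\|<\varepsilon/(16L)$. Put $q=\widetilde\nabla_{S(y)}f(y)-P_{S(y)}g$. If $\|q\|\le\varepsilon/2$, stop and return $y$. Otherwise, go to Step 3.

**Step 3.** *Correction and restart.* Set $g\leftarrow g+q$. If the current epoch now contains $\min\{j,\bar\jmath\}^2$ corrections, begin a new one: set $j\leftarrow j+1$, and then set $g\leftarrow0$ if $j<\bar\jmath$, or $g\leftarrow\widetilde\nabla_{\mathbb R^n}f(x)$ if $j\ge\bar\jmath$.

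*Remarks.*

1. Step 1 is well defined without constraint qualifications. If $g=0$, take $y=x$. Otherwise consider the coercive function
$$\phi(y)=g^T(y-x)+2L\|y-x\|^2+\frac{\|g\|^2}{8L\delta_k^2}\|h(y)-h(x)\|^2 .$$
The sum of its first two terms is at least $-\|g\|^2/(8L)$. Hence every $y\in\Omega$ with $\phi(y)\le\phi(x)=0$ satisfies (3.1) and the first inequality of (3.2). The second holds if $\operatorname{dist}(-\nabla\phi(y),N_\Omega(y))\le\varepsilon/8$, which is true at a minimizer of $\phi$ on $\Omega$.

2. Global minimization is unnecessary. The gradient projection method, started at $x$, finds such a point in finitely many steps [4]. Any other solver may be used.

3. Unlike the optimization phase of [2], Step 1 retains the true constraints. Their linearization only determines the directions in which $f$ is sampled at Step 2.2.

4. The algorithm does not use $\Delta$.

## 4. Complexity

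Throughout this section Assumptions A1 and A2 hold. By (3.1), all trial points satisfy $\|h(y)\|\le\delta$. So Step 2.2 uses at most $d$ additional evaluations.

**Lemma 4.1.** *Every correction at Step 3 decreases $\|g-\nabla f(x)\|^2$ by at least $\varepsilon^2/400$.*

*Proof.* Let $E=g-\nabla f(x)$. We claim that $q=-P_SE+w$ for some subspace $S$ and some $w\in S$, with $\|w\|\le\|q\|/3$ and $\|q\|\ge3\varepsilon/32$.

At Step 2.1, take for $S$ the span of $s$. Rejection and (3.2) give $\|q\|>\frac32L\|s\|\ge3\varepsilon/32$. Moreover,

$$\|w\|=\frac{|f(y)-f(x)-\nabla f(x)^Ts|}{\|s\|}\le\frac L2\|s\| .$$

At Step 2.2, take $S=S(y)$. Then $\|q\|>\varepsilon/2$ and, by (2.2), $\|w\|\le\varepsilon/16+L\|s\|\le\varepsilon/8$. This proves the claim.

Since $\|P_SE\|\ge\frac23\|q\|$, we obtain

$$\|E+q\|^2=\|E\|^2-\|P_SE\|^2+\|w\|^2\le\|E\|^2-\tfrac13\|q\|^2\le\|E\|^2-\varepsilon^2/400.\qquad∎$$

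**Lemma 4.2.** *Let $V_j$ be the sum of $L\|s\|$ over the accepted steps of epoch $j$, and let $E_j$ be the value of $\|g-\nabla f(x)\|$ at its beginning. At most $512Q$ steps are accepted, and $\sum_jV_j\le32Q\varepsilon$. If epoch $j$ is completed, then*

$$V_j\ge\frac{\varepsilon}{20}\min\{j,\bar\jmath\}-E_j. \tag{4.1}$$

*Proof.* The accepted steps satisfy $\sum L\|s\|^2\le2\Delta$ and $\|s\|\ge\varepsilon/(16L)$. This gives the first two assertions.

Let $i$ be the number of corrections made so far in the epoch, and consider

$$\big(\|g-\nabla f(x)\|^2+i\varepsilon^2/400\big)^{1/2}.$$

This quantity starts at $E_j$. By Lemma 4.1 a correction does not increase it, and an accepted step increases it by at most $L\|s\|$. Taking $i=\min\{j,\bar\jmath\}^2$ gives (4.1). ∎

**Theorem 4.1.** *Suppose that Assumptions A1 and A2 hold and that $Q\ge1$. Then Algorithm 1 returns an $(\varepsilon,\delta)$-KKT point after $O(\min\{\sqrt{nd}\,Q,\ dQ^{3/2}\})$ evaluations of $f$.*

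*Proof.* If the algorithm stops, then (2.1), (2.2), and (3.2) give

$$\operatorname{res}(y,\nabla f(y))\le\frac\varepsilon8+4L\|s\|+\|q\|+\frac\varepsilon{16}<\varepsilon .$$

Every iteration except the last one accepts a step or makes a correction. Accepted steps cost $O(Q)$ evaluations in total. Each correction, and the last iteration, costs at most $d+1$.

Consider the epochs $j<\bar\jmath$. Since $f(x)\le f(x^0)$, Assumption A1 gives

$$E_j=\|\nabla f(x)\|\le\sqrt{2L\Delta}=\varepsilon\sqrt{2Q}.$$

By (4.1), a completed epoch with $60\sqrt Q\le j<\bar\jmath$ has $V_j\ge\varepsilon\sqrt Q$, so there are at most $32\sqrt Q$ such epochs. Thus every index $j\le\bar\jmath$ that is reached satisfies $j\le92\sqrt Q+1$, and therefore $j=O(\kappa)$. The corrections of the epochs $j<\bar\jmath$ consequently cost $O(d\kappa^3)=O(d\kappa Q)$.

If epoch $\bar\jmath$ is reached, then $\bar\jmath=O(\kappa)$. For $j\ge\bar\jmath$ we have $E_j\le\varepsilon/16$. Since $\bar\jmath\ge2$, each completed epoch of this kind has $V_j\ge\varepsilon\bar\jmath/60$. There are thus $O(1+Q/\bar\jmath)$ such epochs, including an unfinished one. The restart and the corrections of each cost at most $n+(d+1)\bar\jmath^{\,2}=O(d\bar\jmath^{\,2})$. Their total cost is $O(d\kappa^2+d\kappa Q)=O(d\kappa Q)$. ∎

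## 5. A family of difficult problems

We construct one feasible set and many objective functions. In $T$ consecutive stages, the gradient of the objective acquires a hidden component of norm about $\kappa$ with about $d\kappa^2$ coordinates. Each stage lowers the objective by about $\kappa$, so $T$ can be close to $Q/\kappa$. The hidden component of a stage determines where the next stage is located.

### 5.1. Tree codes

The following lemma is a geometric form of the existence of tree codes [15]. We include the usual random convolution proof.

**Lemma 5.1.** *Consider the nonempty words of length at most $H$ over an alphabet of $2^r$ letters, $r\ge1$. One can assign to them unit vectors $k(a)$, in dimension $O(r)$, such that any two different words $a,a'$ of the same length $j$ satisfy*

$$\sum_{i\le j:\ k(a|i)^Tk(a'|i)\le1/2}\ \frac1{j-i+1}\ \ge\ \frac12. \tag{5.1}$$

*In particular, $\|k(a)-k(a')\|\ge1$ if $a$ and $a'$ differ only in their last letter.*

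*Proof.* Identify the alphabet with the field $\mathbb F_q$, $q=2^r$. Choose $X_0,\dots,X_{H-1}$ independently and uniformly in $\mathbb F_q^8$. Give a word $a$ of length $j$ the symbol $\sum_{i\le j}a_iX_{j-i}$.

If a word of length $l$ has a nonzero first letter, the symbols of its $l$ nonempty prefixes are independent and uniform. The probability that at least half of them vanish is at most $2^lq^{-4l}$. The sum of these probabilities over all such words is at most $\sum_{l\ge1}(2q^{-3})^l\le1/3$. Fix a choice for which none of these events occurs.

Suppose that $a$ and $a'$ first differ at position $j-l+1$. By linearity, their prefixes have different symbols at no fewer than $l/2$ of the last $l$ positions. Each of those positions has weight at least $1/l$ in (5.1).

It remains to replace the $q^8$ symbols by unit vectors with pairwise inner products at most $1/2$. By Hoeffding's inequality, normalized random sign vectors in dimension $O(r)$ have this property with positive probability. ∎

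### 5.2. A selector

The next lemma gives a surface of dimension $r+1$ on which approximate stationarity identifies a hidden word of $rD$ bits. The word is encoded in a linear function of norm $O(\sqrt D)$.

**Lemma 5.2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $r,D\ge1$ be integers, let $\omega>0$, and let $\mathcal A$ be the set of words of length $D$ over $2^r$ letters. There exist*

- *an integer $N$ with $rD\le N=O(rD)$;*
- *vectors $v_a,u_a\in\mathbb R^N$, $a\in\mathcal A$, with $\|v_a\|^2\le3D$ and $\|u_a\|=O(1)$;*
- *smooth maps $Z:\mathbb R^{r+1}\to\mathbb R^N$ and $b:\mathbb R^{r+1}\to[0,\infty)$ with $\|Z\|\le\omega$ and $b(0)\le1$;*
- *smooth functions $\mu_a:\mathbb R^{r+1}\to[0,1]$, $a\in\mathcal A$, with disjoint supports,*

*such that the following holds. Let $\lambda\in\mathcal A$ and $\|v-v_\lambda\|\le c_1$. Let $\ell_a\ge0$ be arbitrary numbers, and put $z=Z+\sum_a\ell_a\mu_au_a$. Then $-4\le v^Tu_\lambda\le-2$. Moreover, at every point where $\mu_\lambda<1$ there is a unit direction $\nu$ with*

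$$|\partial_\nu(b+v^Tz)|\ge c_2\big(1+|\partial_\nu b|+\|\partial_\nu z\|\big). \tag{5.2}$$

*Proof.* Since the $\ell_a$ are arbitrary, (5.2) is preserved if $Z(\xi)$, $b(\xi)$, $\mu_a(\xi)$ are replaced by $tZ(\xi/t)$, $tb(\xi/t)$, $\mu_a(\xi/t)$ with $t>0$. It is therefore enough to construct a bounded $Z$ and to ignore the condition on $b(0)$. We write $\xi=(y,s)\in\mathbb R^r\times\mathbb R$. The auxiliary symbols are local to this proof.

*Vectors.* Assign to the letters points $o(\cdot)$ in the unit ball of $\mathbb R^r$, at mutual distances at least $1/2$. This is possible because, by comparison of volumes, a maximal such set has at least $2^r$ points. With $k$ from Lemma 5.1, put

$$v_\lambda=\big(\sqrt D;\ k(\lambda|1),\dots,k(\lambda|D);\ -o(\lambda_1),\dots,-o(\lambda_D)\big).$$

Write a general vector of this space as $v=(v_0;v_1',\dots,v_D';v_1'',\dots,v_D'')$. For every word $a$ of length $j\in\{1,\dots,D\}$, define $u_a$ by

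$$v^Tu_a=-\frac{3v_0}{\sqrt D}+24\sum_{i=1}^j\frac{v_0/\sqrt D-k(a|i)^Tv_i'}{j-i+1}.$$

Then $\|u_a\|=O(1)$, because $\sum_i i^{-2}<\infty$ and $\sum_{i\le D}i^{-1}\le2\sqrt D$. We have $v_\lambda^Tu_a=-3$ if $a$ is a prefix of $\lambda$. Otherwise, (5.1) gives $v_\lambda^Tu_a\ge3$. Choose $c_1\le1/40$ so small that $c_1\|u_a\|\le1$. For $\|v-v_\lambda\|\le c_1$ we obtain

$$-4\le v^Tu_a\le-2\ \text{ if $a$ is a prefix of }\lambda,\qquad v^Tu_a\ge2\ \text{ otherwise}. \tag{5.3}$$

*Cells.* Let $\rho_j=\rho_0100^{-j}$, where $\rho_0$ is a small absolute constant. For a word $a$ of length $j\ge0$ put $y_a=\sum_{i=1}^j\rho_io(a_i)$. Its *cell* is the open ball with center $y_a$ and radius $\rho_j/5$. Its *core* is the concentric closed ball of radius $\rho_j/10$.

Centers of level $j$ are at least $\rho_j/2$ apart. The closed cell of a word lies in the interior of the core of its parent. For $a\ne\emptyset$, let $\chi_a$ be smooth, radially nonincreasing about $y_a$, equal to $1$ on the core, and equal to $0$ outside the cell.

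Fix a smooth function $\varphi:\mathbb R^r\to[0,1]$ with gradient $O(1)$, equal to $1$ for $\|y\|\le0.2$ and to $0$ for $\|y\|\ge0.24$. Put

$$\hat y=\varphi(y/\rho_0)\,y,\qquad b_j(y)=\sum_{|a|=j-1}\varphi\Big(\frac{y-y_a}{\rho_{j-1}}\Big)\frac{\|y-y_a\|^2}{2\rho_j},\qquad \Gamma_j=b_j+(v_j'')^T\hat y ,$$

for $j=1,\dots,D$. The functions $\hat y$, $b_j$, and $\Gamma_j$ are $O(\rho_0)$, and their first derivatives are $O(1)$. On the cell of $\lambda|(j-1)$,

$$\|\nabla\Gamma_j(y)-(y-y_{\lambda|j})/\rho_j\|\le1/40. \tag{5.4}$$

Let $B(y)\ge0$ be smooth, convex, and radial about the origin. We require that it vanish on the core of $\emptyset$, and that outside the cell of $\emptyset$ its radial derivative be an absolute constant larger than $2\sup\|\nabla\Gamma_1\|+2$.

*Dependence on $s$.* Let $\iota\in(0,1/2)$ be chosen later. Take smooth functions with values in $[0,1]$ as follows.

- For $0\le j\le D$, the function $\phi_j$ is $1$ on $[j+\iota,j+1]$ and $0$ outside $[j,j+1+\iota]$, except that $\phi_0=1$ on all of $(-\infty,1]$. On $[j,j+\iota]$, $1\le j\le D$, we have $\phi_{j-1}+\phi_j=1$.
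- The functions $\beta_1,\dots,\beta_D$ form a partition of unity with derivatives $O(1)$. We have $\beta_j=1$ on $[j,j+\iota]$, and $\beta_j+\beta_{j+1}=1$ on $[j,j+1]$ for $j<D$. Also, $\beta_1=1$ on $(-\infty,1]$ and $\beta_D=1$ on $[D,\infty)$.
- The function $\bar R$ is nondecreasing. It is $0$ for $s\le D+\iota$ and $1$ for $s\ge D+1$.

Put $R_j(s)=\int_{-\infty}^s\phi_j$ for $j\ge1$, and let $b_0(s)\ge0$ have derivative $1-3\phi_0(s)$. Define

$$Z=\sum_{1\le|a|\le D}R_{|a|}(s)\chi_a(y)u_a+\big(0;0;\beta_1(s)\hat y,\dots,\beta_D(s)\hat y\big),$$

$$b=b_0(s)+B(y)+\sum_{j=1}^D\beta_j(s)b_j(y),\qquad \mu_a=\bar R(s)\chi_a(y)\quad(a\in\mathcal A).$$

The map $Z$ is bounded. Let $F=b+v^Tz$.

*The direction $s$.* Put $\ell_a=0$ for $|a|<D$, and let $t_a=(\phi_{|a|}+\ell_a\bar R')\chi_a\ge0$ and $t=\sum_at_a$. Then

$$\partial_sF=1-3\phi_0+\sum_at_a\,v^Tu_a+\sum_j\beta_j'\Gamma_j .$$

For small $\rho_0$, the last sum has absolute value at most $1/2$. The bracket on the right of (5.2) is $O(1+t)$ in this direction. By (5.3), inequality (5.2) holds in each of two situations:

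(i) $\phi_0=0$ and $t_a=0$ for all prefixes $a$ of $\lambda$. Then $\partial_sF\ge\frac12+2t$.

(ii) $t_a=0$ for all other words $a$, and $\phi_0+t\ge1$. Then $\partial_sF\le-\frac12(\phi_0+t)$.

Situation (ii) covers $s\le1$. For $s\ge1$ we distinguish long and short intervals. In both cases, the points not covered by (i) or (ii) will be treated with the direction

$$\nu=\big((y-y_{\lambda|j})/\|y-y_{\lambda|j}\|,\ 0\big).$$

*Long intervals: $s\in[j+\iota,j+1]$ with $j<D$, or $s\ge D+\iota$ with $j=D$.* Outside the cell of $\lambda|j$, situation (i) applies. On its core, (ii) applies if $s\le D+1$, and $\mu_\lambda=1$ if $s\ge D+1$.

At the remaining points, $B$ vanishes and $\chi_{\lambda|j}$ is the only cutoff $\chi_a$ that may vary. It contributes $-t'u_{\lambda|j}$ to $\partial_\nu z$, for some $t'\ge0$. Since $\|y-y_{\lambda|j}\|>\rho_j/10$, (5.4) gives $\partial_\nu\Gamma_j\ge1/10-1/40$. For $j<D$ it also gives $\partial_\nu\Gamma_{j+1}\ge9-1/40$. Thus $\partial_\nu F\ge1/20+2t'$, while the bracket in (5.2) is $O(1+t')$.

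*Short intervals: $s\in[j,j+\iota]$.* If $j\ge2$ and $y$ is outside the cell of $\lambda|(j-1)$, situation (i) applies. On the core of $\lambda|j$, situation (ii) applies.

Consider the remaining points. We have $\beta_j=1$, $\bar R=0$, $R_j\le\iota$, and $R_i=0$ for $i>j$. Choose $\iota$ so small, in terms of $D$ and the cutoffs, that the words of length $j$ contribute at most $1/100$ to $\|\partial_\nu z\|$ and to $|\partial_\nu F|$.

Among shorter words, only the cutoff of $\lambda|(j-1)$ may vary. It does so outside its core, where $(y-y_{\lambda|(j-1)})^T(y-y_{\lambda|j})\ge0$. Hence it contributes $-t'u_{\lambda|(j-1)}$ to $\partial_\nu z$, with $t'\ge0$; for $j=1$ we put $t'=0$. For the same reason, $\partial_\nu B\ge0$.

If $y$ belongs to the cell of $\lambda|(j-1)$, then (5.4) gives $\partial_\nu\Gamma_j\ge1/10-1/40$. Otherwise $j=1$ and $\nu$ makes an angle smaller than $60^\circ$ with $(y,0)$, so $\partial_\nu(B+\Gamma_1)\ge1$. In both cases $\partial_\nu F\ge1/20+2t'$, and the bracket in (5.2) is $O(1+t')$. ∎

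### 5.3. The constraints and the objective functions

Fix integers $r,D,T\ge1$, a power of two $P\ge2$, and a map $\operatorname{lab}$ from $\mathcal A$ to an alphabet of $P$ letters. Put $K=\sqrt D$ and $\omega=c_*/K$, where $c_*$ is a sufficiently small absolute constant. We use the objects of Lemma 5.2 for this $\omega$.

From now on, $e$ denotes a word of length at most $T$ over the alphabet of $P$ letters. The vectors $k(e)\in\mathbb R^{N'}$, $N'=O(\log P)$, are given by Lemma 5.1.

*Intervals.* To each word $e$ we attach an open interval $I_e$ with center $w_e$, and its closed middle half $J_e$. We take $I_\emptyset=(-\omega,\omega)$. The intervals of the $P$ children of $e$ have disjoint closures contained in the interior of $J_e$.

Fix a smooth even function that is $1$ on $[-\frac12,\frac12]$, is $0$ outside $(-1,1)$, and has negative derivative on $(\frac12,1)$. Let $\chi_e$ be its rescaling to $I_e$. Then

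$$|\chi_e'(w)|\ge c/\omega\quad\text{whenever } 7/8\le\chi_e(w)\le0.92. \tag{5.5}$$

For each nonempty word $e$, with parent $e^-$, choose a smooth $\Xi_e:\mathbb R\to[0,1]$ such that:

(X1) $\Xi_e$ is supported in $I_{e^-}$, is nondecreasing to the left of $w_e$, and is nonincreasing to its right.

(X2) Outside $J_e$ we have $\Xi_e=O(\omega)$ and $\Xi_e'=O(1)$.

(X3) If $\chi_{e^-}(w)\ge1/2$, then $\Xi_e(w)\ge1/2$ or $|\Xi_e'(w)|\ge1$.

To obtain $\Xi_e$, take a tent on $I_{e^-}$ with apex $w_e$ and slopes of absolute value between $1$ and $O(1)$. This is possible because $w_e$ lies in the middle half. Round the tent near its ends and its apex. Then add a unimodal bump of height $1/2$ that is supported in $J_e$ and is constant on the rounded neighborhood of the apex.

Let also $W\ge0$ be smooth and convex, with $W=0$ on $J_\emptyset$ and $|W'|\ge1$ wherever $\chi_\emptyset\le1/2$.

*Clocks.* Fix smooth nonnegative functions $\theta,\eta,R,\alpha$ of one variable as follows.

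| Function | Properties |
|---|---|
| $\theta$ | at most $1$; zero outside $(0,7)$; equal to $1$ on $[1,6]$ |
| $\eta$ | zero outside $(1,6)$; $\eta\ge1$ and $\eta'=4$ on $[2,5]$ |
| $R$ | at most $1$; zero on $(-\infty,3]$; equal to $1$ on $[4,\infty)$ |
| $\alpha$ | zero on $(-\infty,4]$; $0\le\alpha'\le A$; $\alpha'=A$ on $[5,9]$; $\alpha'=0$ on $[10,\infty)$ |

Here $A=2+4\sup|\eta'|$. For $t=1,\dots,T$, the subscript $t$ denotes a shift; for instance, $\theta_t(\tau)=\theta(\tau-7(t-1))$. Define $\alpha_0$ by $\alpha_0(0)=0$, $\alpha_0'(\tau)=A$ for $\tau\le2$, and $\alpha_0'(\tau)=\alpha'(\tau+7)$ for $\tau\ge2$. At each $\tau$, at most one of the $\alpha_t'$ is nonzero.

*Feasible set.* We write the variables as $x=(x',x'')$, with

$$x'=(Kw,K\tau,\xi)\in\mathbb R^{r+3},\qquad x''=(Kp,z,\zeta),$$

where $p=(p_1,\dots,p_T)\in(\mathbb R^{N'})^T$, $z\in\mathbb R^N$, and $\zeta\in\mathbb R$. The feasible set is the graph $x''=\Psi(x')$ defined by

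$$p_t=R_t(\tau)\sum_{|e|=t}\chi_e(w)k(e),\qquad z=Z(\xi)+\sum_{a\in\mathcal A}\ell_a(w,\tau)\mu_a(\xi)u_a,\qquad \zeta=b(\xi)+KW(w),$$

where

$$\ell_a(w,\tau)=K\sum_{t=1}^T\eta_t(\tau)\sum_{|e|=t-1}\Xi_{(e,\operatorname{lab}(a))}(w).$$

At each point, at most one term of this double sum is nonzero. We denote by $\Phi(w,\tau,\xi)$ the corresponding feasible point, and we set $x^0=\Phi(0,0,0)$.

*Objective functions.* The hidden data are words $\lambda^1,\dots,\lambda^T\in\mathcal A$ and vectors $v^1,\dots,v^T\in\mathbb R^N$. They are *admissible* if $\|v^t-v_{\lambda^t}\|\le c_1$ for all $t$. Let $e^t=(\operatorname{lab}(\lambda^1),\dots,\operatorname{lab}(\lambda^t))$ and $e^0=\emptyset$.

Fix a smooth nonincreasing $\psi$ that is $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Put $G_0=H_0=1$ and, for $t\ge1$,

$$m_t(p)=\sum_{i=1}^t\frac{\|p_i-k(e^i)\|^2}{t-i+1},\qquad G_t=\psi(64m_t)\,k(e^t)^Tp_t,\qquad H_t=\psi(16m_t).$$

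The objective is

$$f(x)=\Lambda(\zeta)+K\tau-K\sum_{t=0}^T\alpha_t(\tau)G_t(p)+\sum_{t=1}^T\theta_t(\tau)H_{t-1}(p)\operatorname{sat}\big((v^t)^Tz\big). \tag{5.6}$$

The fixed smooth function $\Lambda$ is the identity on $[0,\infty)$ and is constant near $-\infty$. The function $\operatorname{sat}$ is $\operatorname{sat}(u)=CK^2s_0(u/(CK^2))$, where $s_0$ is a fixed smooth function with compact support that is the identity on $[-1,1]$.

On the feasible set we have $\zeta\ge0$ and $\|z\|=O(K)$. For admissible data, $\|v^t\|=O(K)$. We choose $C$ so large that $\operatorname{sat}$ acts as the identity on the feasible set.

**Lemma 5.3.** *For admissible data, $f$ satisfies Assumption A1 with constants*

$$L_0=C\Big(1+\frac{\log(2T)}K\Big),\qquad \Delta_0=C(KT+K^2).$$

*Proof.* For a direction $\dot p$, put $n_t=\sum_{i\le t}\|\dot p_i\|^2/(t-i+1)$. Then $\dot p^T\nabla^2m_t\,\dot p=2n_t$ and $\|\dot p_t\|^2\le n_t$. By the Cauchy–Schwarz inequality, $(\nabla m_t^T\dot p)^2\le4m_tn_t$.

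On the supports of $G_t$ and $H_t$ we have $m_t\le1$. So these functions are bounded, their first derivatives along $\dot p$ are $O(\sqrt{n_t})$, and their second derivatives are $O(n_t)$. Also, $\sum_tn_t=O(\log(2T))\|\dot p\|^2$.

The $\alpha_t$ with $t\ge1$ are uniformly bounded, and only one $\alpha_t$ varies at a time. Hence $\sum_t\alpha_tG_t$ has Hessian $O(\log(2T))$ with respect to $(\tau,p)$. The actual coordinates are $(K\tau,Kp)$, so the third term of (5.6) has Hessian $O(\log(2T)/K)$.

In the last sum of (5.6), only one term is active at a time. The value, gradient, and Hessian of $\theta_tH_{t-1}$ are $O(1)$, $O(1/K)$, and $O(1/K^2)$. Those of $\operatorname{sat}((v^t)^Tz)$ are $O(K^2)$, $O(K)$, and $O(1)$. The product therefore has Hessian $O(1)$, as does $\Lambda(\zeta)$.

Finally, $f(x^0)=b(0)\le1$ and $\tau-\alpha_0(\tau)\ge-3A$. The remaining terms are bounded below by $-O(KT+K^2)$. ∎

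**Lemma 5.4.** *There is an absolute constant $c_0>0$ such that, for admissible data, every feasible point at which the projection of $\nabla f$ on the tangent space has norm less than $c_0$ satisfies $\|p_T-k(e^T)\|<1/8$.*

*Proof.* Let $F=f\circ\Phi$. At the point under consideration, every nonzero direction $\nu$ satisfies

$$|\partial_\nu F|<c_0\|\partial_\nu\Phi\|. \tag{5.7}$$

We abbreviate $\chi_t=\chi_{e^t}$, $\Xi_t=\Xi_{e^t}$, $I_t=I_{e^t}$, and $J_t=J_{e^t}$.

*Step 1. The objective on the feasible set.* Suppose that $t\ge1$ and $R_t(\tau)=1$, with $\tau\ge7t-3$. If $w\in I_t$, then $m_t=(1-\chi_t)^2$.

If $w\notin I_t$, there is a word $e\ne e^t$ of length $t$ such that $p_i=\chi_{e|i}(w)k(e|i)$ for all $i\le t$. For unit vectors with $k^Tk'\le1/2$ and for $\chi\in[0,1]$ we have $\|\chi k-k'\|^2\ge3/4$. So (5.1) gives $m_t\ge3/8$.

In both cases $G_t$ and $H_t$ coincide with

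$$\hat G_t(w)=\chi_t\,\psi\big(64(1-\chi_t)^2\big),\qquad \hat H_t(w)=\psi\big(16(1-\chi_t)^2\big).$$

For $\tau\le7t-3$, the coefficients of $G_t$ and $H_t$ in (5.6) vanish. Thus, with $\hat G_0=\hat H_0=1$,

$$F=b(\xi)+K\Big(W(w)+\tau-\sum_{i=0}^T\alpha_i\hat G_i\Big)+Y,\qquad Y=\sum_{t=1}^T\theta_t\hat H_{t-1}(v^t)^Tz .$$

For $i\ge1$, if $\hat G_i(w)>0$, then $\chi_i(w)>7/8$ and $\hat H_i=1$ near $w$. Moreover, $|\hat G_i'|\ge\hat G_i|\chi_i'|$ and $\alpha_i\ge(\alpha_i')^2/(2\sup|\alpha''|)$. Consequently, for $i\ge1$,

$$\alpha_i'\hat G_i\ge1/4\quad\Longrightarrow\quad\alpha_i|\hat G_i'|\ge c|\chi_i'|. \tag{5.8}$$

*Step 2. The derivatives in $\xi$ and $\tau$.* If $0<\tau\le7T$, let $t$ be such that $7(t-1)<\tau\le7t$, and put $\gamma=-(v^t)^Tu_{\lambda^t}\in[2,4]$. For other $\tau$, the terms involving $t$ are omitted below.

Suppose that $\theta_t\hat H_{t-1}=1$. As a function of $\xi$, $F$ is then $b+(v^t)^Tz$ plus a constant. If $c_0\le c_2$, Lemma 5.2 and (5.7) force $\mu_{\lambda^t}(\xi)=1$. Thus, with $\xi$ fixed and $(w,\tau)$ near its present value,

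$$z=Z(\xi)+K\eta_t(\tau)\Xi_t(w)u_{\lambda^t}. \tag{5.9}$$

We claim that in all cases

$$\partial_\tau Y/K=-\gamma\eta_t'\Xi_t+O(K\omega).$$

If $\tau-7(t-1)\notin[1,6]$, then $\eta_t$ vanishes nearby and $z=Z$, so the claim follows from $\|Z\|\le\omega$. Otherwise $\theta_t=1$ and $\theta_t'=0$. If $\hat H_{t-1}=1$, the claim follows from (5.9). If $\hat H_{t-1}<1$, then $w\notin J_{t-1}$ and $\Xi_t=O(\omega)$. In this last case, either $\hat H_{t-1}=0$, or $w\in I_{t-1}\setminus J_{t-1}$ and (X2) gives $\|\partial_\tau z\|=O(K\omega)$. The claim is proved.

Now $\|\partial_\tau\Phi\|=O(K)$ everywhere, and $K\omega=c_*$. For small $c_0$ and $c_*$, inequality (5.7) in the direction $\tau$ yields

$$\frac12\le\sum_{i=0}^T\alpha_i'\hat G_i+\gamma\eta_t'\Xi_t\le\frac32. \tag{5.10}$$

By (X2), we may also assume that $|\gamma\eta_t'\Xi_t|\le1/4$ outside $J_t$.

If $\tau>7T+2$, then (5.10) gives $G_T=\hat G_T>0$. Hence $m_T<1/64$, which implies the conclusion. The next two steps exclude all other values of $\tau$.

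*Step 3. The case $|\tau-7i|\le2$ with $1\le i\le T$, or $\tau\le2$ with $i=0$.* Here $\alpha_i'=A$, and $t\in\{i,i+1\}$ if $t$ is defined.

If $i=0$ or $w\in J_i$, the middle expression of (5.10) is at least $A-4\sup|\eta'|=2$, a contradiction. So $i\ge1$ and $w\notin J_i$. Then $w\notin J_t$, and (5.10) gives $1/4\le A\hat G_i\le7/4$. In particular $0<\hat G_i\le7/8$, which forces $7/8<\chi_i<0.92$. By (5.5), $|\chi_i'|\ge c/\omega$.

Near $w$, the functions $W$, $\hat H_{t-1}$, and $\hat G_j$ with $j\ne i$ are constant. Since $w\in I_i\setminus J_i$, it belongs to no $J_e$ with $|e|=t$. So (X2) gives $\|\partial_wz\|=O(K)$. Using (5.8),

$$|\partial_wF|/K\ge c|\chi_i'|-O(K),\qquad \|\partial_w\Phi\|/K\le|\chi_i'|+O(1).$$

Since $1/\omega=K/c_*$, this contradicts (5.7) when $c_*$ and $c_0$ are small.

*Step 4. The case $7t-5\le\tau\le7t-2$ with $1\le t\le T$.* Here $\theta_t=1$, $\eta_t\ge1$, and $\eta_t'=4$. We first show that

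$$\hat G_{t-1}(w)>0,\qquad \|\partial_wp\|=O\Big(\sum_{i\ge1}\alpha_i|\hat G_i'|\Big). \tag{5.11}$$

If $w\in J_t$, then $\hat G_{t-1}=1$ and $\partial_wp=0$, because $R_j=0$ for $j>t$.

Otherwise, (5.10) gives $\alpha_i'\hat G_i\ge1/4$ for some $i$. Either $i=t-1$ and $\tau<7t-4$, or $i=t$ and $\tau>7t-3$. In both cases $\hat G_{t-1}>0$ and $R_j(\tau)=0$ for $j>i$. If $i=0$, then $\partial_wp=0$. If $i\ge1$, then $w\in I_i$ and $\|\partial_wp\|=|\chi_i'|$, so (5.8) applies. This proves (5.11).

It follows that $\hat H_{t-1}=1$ near $w$, and that (5.9) holds. Up to a constant, as a function of $w$,

$$F/K=W-\sum_{i=1}^t\alpha_i\hat G_i-\gamma\eta_t\Xi_t .$$

Each term on the right, with its sign, is nonincreasing to the left of $w_{e^t}$ and nondecreasing to its right. Hence there is no cancellation:

$$|\partial_wF|/K=|W'|+\sum_{i=1}^t\alpha_i|\hat G_i'|+\gamma\eta_t|\Xi_t'|. \tag{5.12}$$

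By (5.10), $\Xi_t\le3/16$. If $\chi_{t-1}\ge1/2$, then (X3) gives $|\Xi_t'|\ge1$. Otherwise, (5.11) shows that $t=1$, and then $|W'|\ge1$. So the quantity (5.12) is at least $1$. By (5.9) and (5.11),

$$\|\partial_w\Phi\|/K\le1+|W'|+\|\partial_wp\|+O(|\Xi_t'|)=O(|\partial_wF|/K).$$

For small $c_0$, this contradicts (5.7). ∎

## 6. Lower bound

We first choose the map $\operatorname{lab}$ so that the label of a hidden word cannot be guessed from a limited number of exact linear measurements.

**Lemma 6.1.** *There are absolute constants $c_3,C_3>0$ with the following property. In the setting of Lemma 5.2, suppose that*

$$rD\ge C_3,\qquad P\le2^{rD/8},\qquad 1\le M\le\frac{c_3rD}{\log(2D)}.$$

*Let $\lambda$ be uniform in $\mathcal A$. Given $\lambda$, let $v$ be Gaussian with mean $v_\lambda$ and covariance $\sigma^2I$, where $\sigma=c_1/(2\sqrt N)$. Then there is a map $\operatorname{lab}$ such that no procedure that observes $M$ adaptively chosen linear functions of $v$ guesses $\operatorname{lab}(\lambda)$ with probability larger than $2/P$.*

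*Proof.* Let $n_0=|\mathcal A|=2^{rD}$. Consider the subsets of $\mathcal A$ of the form $\{a\mid \mathcal P(v_a)\ge0\}$, where $\mathcal P$ is a polynomial of degree at most two. This family has VC dimension at most $(N+1)^2$. By the Sauer–Shelah lemma, it has $\exp(O((rD)^3))$ members.

Choose the labels independently and uniformly. By Hoeffding's inequality and a union bound, if $C_3$ is large there is a choice for which

$$|\mathcal S\cap\operatorname{lab}^{-1}(l)|\le|\mathcal S|/P+n_0^{5/8} \tag{6.1}$$

for every set $\mathcal S$ in the family and every letter $l$. Indeed, each of these inequalities fails with probability at most $\exp(-2n_0^{1/4})$.

We may assume that the procedure is deterministic. For small $c_3$ we have $M\le N$, so we may also assume that its measurement vectors are orthonormal. Let $y\in\mathbb R^M$ be the vector of answers, and let $U(y)$ be the matrix whose rows are the corresponding measurement vectors. Conditioning on one answer at a time shows that the density of $y$, given $\lambda=a$, is

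$$\rho_a(y)=(2\pi\sigma^2)^{-M/2}\exp\big(-\|y-U(y)v_a\|^2/(2\sigma^2)\big).$$

For fixed $y$, the superlevel sets of $a\mapsto\rho_a(y)$ belong to our family. Integrating (6.1) over the levels gives, for each letter $l$,

$$\sum_{a:\operatorname{lab}(a)=l}\rho_a(y)\le\frac1P\sum_a\rho_a(y)+n_0^{5/8}\max_a\rho_a(y).$$

Take for $l$ the guess made on seeing $y$, divide by $n_0$, and integrate. The probability of success is at most

$$\frac1P+n_0^{-3/8}\int\max_a\rho_a(y)\,dy. \tag{6.2}$$

Since $\|U(y)v_a\|^2\le3D$, for $0<t<1$ we have

$$\|y-U(y)v_a\|^2\ge t\|y\|^2-\frac{3Dt}{1-t}.$$

Taking $1/t=1+3D/(M\sigma^2)$, we obtain

$$\int\max_a\rho_a(y)\,dy\le\Big[3\Big(1+\frac{3D}{M\sigma^2}\Big)\Big]^{M/2}.$$

The right-hand side increases with $M$, and $\sigma^{-2}=O(rD)$. Its logarithm is therefore at most

$$\frac{c_3rD}{2\log(2D)}\log\Big(3+\frac{CD\log(2D)}{c_3}\Big),$$

which does not exceed $\frac14\log n_0$ if $c_3$ is small. So (6.2) is at most $1/P+n_0^{-1/8}\le2/P$. ∎

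**Theorem 6.1.** *There are absolute constants $c,Q_0>0$ with the following property. Let $L,\Delta,\varepsilon,\delta>0$, and suppose that*

$$Q\ge Q_0,\qquad 4\le d\le n/2,\qquad n^3\ge d(Q\log Q)^2 .$$

*Then there are a $C^\infty$ map $h:\mathbb R^n\to\mathbb R^{n-d}$, whose Jacobian has full rank everywhere and whose zero set is a graph over $\mathbb R^d$, and a feasible point $x^0$, for which the following holds with $\Omega=\mathbb R^n$. For every method that makes at most*

$$\frac{c}{\log Q}\,\min\{\sqrt{nd}\,Q,\ dQ^{3/2}\}$$

*evaluations, there is a $C^\infty$ function $f$ satisfying Assumption A1 on which the method returns an $(\varepsilon,\delta)$-KKT point with probability at most $1/7$.*

*Proof. Parameters.* Let $c_4\le1/4$ be a small absolute constant. We take $Q_0$ large after fixing $c_4$. Put

$$r=\lceil c_4d\rceil,\qquad D=\lceil c_4\kappa^2\rceil,\qquad T=\Big\lfloor\frac{c_4Q}{\kappa+\log Q}\Big\rfloor,\qquad M=\Big\lfloor\frac{c_3rD}{\log(2D)}\Big\rfloor .$$

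Let $P$ be the least power of two that is at least $16T^2M$.

The hypotheses imply $n\ge Q^{2/3}$. Since $d\kappa^2=\min\{n,dQ\}$, we have

$$c_4^2Q^{2/3}\le c_4^2d\kappa^2\le rD\le3c_4n+1 .$$

For large $Q$, it follows that $T,M\ge1$, that Lemma 6.1 applies, and that $T\exp(-N/2)\le1/8$. We use the map $\operatorname{lab}$ of that lemma in the construction of section 5.3. Moreover,

$$TM-1\ge\frac{c\,Q\,d\kappa^2}{(\kappa+\log Q)\log(2\kappa)}\ge\frac{c'\,d\kappa Q}{\log Q}. \tag{6.3}$$

*Dimension.* The construction has $r+3\le d$ free variables and $N+1+TN'$ dependent ones.

The hypotheses give $n\kappa\ge Q\log Q$. This is the assumed inequality if $\kappa=\sqrt{n/d}$, and it follows from $n\ge dQ$ otherwise. Hence $T\le c_4\min\{n/\log Q,\ Q\}$. Considering separately $n\le Q^2$ and $n>Q^2$, we obtain $T\log n\le2c_4n$.

Since $N'=O(\log P)=O(\log n)$, the number of dependent variables is $O(c_4n+1)$. It is at most $n/2\le n-d$ for small $c_4$ and large $Q$. We add free variables that appear nowhere, and variables constrained to be zero, so as to have exactly $d$ free and $n-d$ dependent variables. Lemmas 5.3 and 5.4 remain valid.

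*Scaling.* Let $\varepsilon_0=c_0/2$. By Lemma 5.3,

$$L_0\Delta_0=O\big((K+\log(2T))(T+K)\big)=O(c_4Q)$$

for large $Q$. So $L_0\Delta_0/\varepsilon_0^2\le Q$ if $c_4$ is small.

Put $s=\varepsilon L_0/(\varepsilon_0L)$. For admissible data, the function $(s\varepsilon/\varepsilon_0)f(x/s)$ satisfies Assumption A1 with $L$ and $\Delta$ at the initial point $sx^0$. Tolerance $\varepsilon$ for this function, on the dilated feasible set, corresponds to tolerance $\varepsilon_0$ for $f$. We may therefore work with the unscaled problem.

Take $h(x)=C_h(x''-\Psi(x'))$, with the factor $C_h$ so large that $\delta/C_h\le\min\{1/8,\ c_0/(4L_0)\}$. If $x$ is an $(\varepsilon_0,\delta)$-KKT point, then $\hat x=(x',\Psi(x'))$ is within $\delta/C_h$ of $x$, and $S(\hat x)=S(x)$. So $\operatorname{res}(\hat x,\nabla f(\hat x))<c_0$.

Say that a point *hits level $i$* if $\|p_i-k(e^i)\|<1/4$. Lemma 5.4, applied to $\hat x$, shows that for admissible data every $(\varepsilon_0,\delta)$-KKT point hits level $T$.

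*Random data.* Draw the pairs $(\lambda^t,v^t)$ independently from the distribution of Lemma 6.1. By Gaussian concentration, the data are admissible with probability at least $1-T\exp(-N/2)\ge7/8$.

Consider a method that makes at most $TM-1$ evaluations. Extend it arbitrarily, within this budget, to any sequences of answers on which it is undefined. Adding redundant queries and counting the output as the last query, we obtain $T$ blocks of $M$ queries.

Let $f^{[t]}$ be obtained from (5.6) by replacing $G_i$ and $H_i$ with zero for all $i\ge t$. It has two properties.

- It agrees with $f$ at every point that hits no level $i\ge t$.
- It depends only on the pairs with indices less than $t$ and, through the single number $(v^t)^Tz$, on $v^t$.

Consider the auxiliary run in which the queries of block $t$ are answered by $f^{[t]}$. Fix a query of block $t$ and a level $i\ge t$. Condition on the random choices of the method and on all pairs except the $i$th.

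The $P$ possible values of $k(e^i)$ are then known, and they are at least $1$ apart. A query that hits level $i$ thus identifies $\operatorname{lab}(\lambda^i)$. If $i>t$, the query does not depend on the $i$th pair. If $i=t$, it depends on that pair through at most $M$ adaptive linear measurements of $v^t$. In both cases Lemma 6.1 bounds the probability of a hit by $2/P$.

There are at most $T^2M$ choices of query and level. With probability at least $1-2T^2M/P\ge7/8$, no query of any block $t$ hits a level $i\ge t$. On this event, the auxiliary run coincides with the run on $f$, and the output does not hit level $T$.

Conditionally on admissibility, the method therefore succeeds with probability at most $(1/8)/(7/8)=1/7$. Some admissible choice of the data has success probability at most $1/7$. Together with (6.3), this proves the theorem. ∎

The dimension condition is automatic when $n\ge dQ$ and $Q$ is large. Theorems 4.1 and 6.1 therefore give the following result.

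**Corollary 6.1.** *Let $d\ge4$, and let $Q$ exceed a suitable absolute constant. Consider the least number of evaluations that guarantees an $(\varepsilon,\delta)$-KKT point with probability at least $1/2$, for all $n$ and all problems satisfying Assumptions A1 and A2. This number lies between $c\,dQ^{3/2}/\log Q$ and $C\,dQ^{3/2}$.*

## 7. Final remarks

We have determined, up to a logarithm and in the range of Theorem 6.1, the number of objective values needed to find an approximate KKT point under known smooth constraints. Separating the constraints from the objective, as advocated in [2], can make this number independent of every constant of the constraints other than $d$. It cannot, in general, make nonlinear constraints as cheap as linear ones.

The obstruction is not topological, and it does not come from a failure of constraint qualifications. The feasible set of Theorem 6.1 is diffeomorphic to $\mathbb R^d$, the constraint gradients are linearly independent everywhere, and exact restoration is given by a formula. The difficulty comes from the rapid turning of the tangent spaces. The curvature in our construction is very large, and we claim no polynomial bound on it. The optimal cost under a prescribed curvature bound remains open.

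The lower bound does not cover $d\le3$, $d>n/2$, or $n^3<d(Q\log Q)^2$, and we do not know whether its logarithmic loss can be removed. The upper bound counts no work on the constraints, uses exact values, and samples $f$ at points that may lie outside the feasible set. Its practical value has not been tested. It would be useful to know whether the same bound can be reached with feasible evaluations only. The two extensions proposed in [2], nonsmooth objectives and partly black-box constraints, raise the same question of optimal cost.
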